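# A SYMMETRY PROOF OF THE KORWAR–HOLLANDER THEOREM ON DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $\alpha$ be a finite, non-null, $\sigma$-additive and nonatomic measure on an uncountable standard Borel space $\mathscr X$. Let $Y_1,\dots,Y_{D(n)}$ be the distinct values, in order of appearance, among the first $n$ observations from a Dirichlet process with parameter $\alpha$. Korwar and Hollander proved that (1) $D(n)/\log n\to\alpha(\mathscr X)$ almost surely, and (2) conditionally on $D(n)$, the distinct values are independent with common distribution $\alpha/\alpha(\mathscr X)$. We give a short proof of both statements from the definition of the process. Statement (2) is obtained by shuffling subintervals of $[0,1)$. Statement (1) then follows from (2) and the moments of a beta distribution.

*Key words and phrases.* Dirichlet process, distinct observations, invariance, strong law of large numbers.

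## 0. Summary

Korwar and Hollander (1973) derived (1) from the theorem of Ferguson (1973) on the posterior distribution, and (2) from his series representation of the process. Both results can also be reached through the urn scheme of Blackwell and MacQueen (1973), once that scheme has been shown to describe the sample.

The proof given here needs no posterior, series or urn, and no formula for the joint law of the sample. It takes the two results in the reverse order. When $\alpha$ is uniform on $[0,1)$, rearranging subintervals changes neither the law of the sample nor its ties. This forces the distinct values to be independent and uniform (Theorem 2.1). The whole sample therefore falls below $z$ with probability $Ez^{D(n)}$. By the definition of the process, the same probability is a beta moment. This identifies the law of $D(n)$ (Corollary 2.2), and a variance bound gives (1) (Theorem 2.3).

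The use of symmetry is in the spirit of Kallenberg (1975), and the identity between a moment and a generating function is in Pitman (2018). These debts are described after the proofs.

## 1. Preliminaries

Throughout, $Q$ denotes probability and $\lambda$ Lebesgue measure. For a finite non-null measure $\alpha$ on a measurable space $(\mathscr X,\mathscr A)$, put $\theta=\alpha(\mathscr X)$ and $H=\alpha/\theta$.

**Definition 1.1** (Ferguson). Random variables $P(A)$, $A\in\mathscr A$, form a *Dirichlet process with parameter* $\alpha$ if, whenever $A_1,\dots,A_r$ is a measurable partition of $\mathscr X$, the vector $(P(A_1),\dots,P(A_r))$ is distributed as $(Z_1,\dots,Z_r)/\sum_j Z_j$. Here the $Z_j$ are independent gamma variables with shapes $\alpha(A_j)$ and unit scale, and shape zero means $Z_j=0$.

Since the values on every partition add to one, $P$ is almost surely additive over any given finite disjoint union. If $0<H(A)<1$, then $P(A)$ is a beta variable with parameters $\alpha(A)$ and $\theta-\alpha(A)$, so that

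$$E\,P(A)^n=\prod_{i=1}^n\frac{\alpha(A)+i-1}{\theta+i-1}.\tag{1.1}$$

This formula holds trivially when $H(A)$ is $0$ or $1$.

**Definition 1.2.** A sequence $X_1,X_2,\dots$ is a *sample from* $P$ if, for all $n$ and all $C_1,\dots,C_n\in\mathscr A$,

$$Q\{X_1\in C_1,\dots,X_n\in C_n\}=E\prod_{i=1}^nP(C_i).\tag{1.2}$$

Ferguson's definition, which Korwar and Hollander use, implies (1.2) on taking expectations. By (1.1) and (1.2), each $X_i$ has distribution $H$.

**Lemma 1.1.** *The law of a sample from a Dirichlet process is determined by the parameter $\alpha$. If $T$ is a measurable map on $\mathscr X$, then $TX_1,TX_2,\dots$ is a sample from a Dirichlet process with parameter $\alpha T^{-1}$.*

**Proof.** Each $P(C_i)$ in (1.2) is almost surely a sum of values of $P$ on the partition generated by $C_1,\dots,C_n$. Thus $\alpha$ determines the probabilities of rectangles, and hence the law. Since $T^{-1}$ takes partitions to partitions, $PT^{-1}$ and $(TX_i)$ satisfy the two definitions with parameter $\alpha T^{-1}$. □

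The only fact needed about an uncountable standard Borel space is that it admits a bijection onto the real line that is measurable in both directions (Parthasarathy (1967), Chapter I).

## 2. The law of the distinct observations and a strong law for their number

*In this section $\mathscr X$ is an uncountable standard Borel space, and $\alpha$ is finite, non-null, $\sigma$-additive and nonatomic.* Let $X_1,X_2,\dots$ be a sample from a Dirichlet process $P$ with parameter $\alpha$. Write $Y_1,Y_2,\dots$ for its distinct values in order of appearance, and $D(n)$ for the number of them among $X_1,\dots,X_n$. The *ties* are the pairs $(i,j)$ for which $X_i=X_j$.

It suffices to prove our results for

$$\mathscr X=[0,1),\qquad \alpha=\theta\lambda.\tag{2.1}$$

To see this, identify $\mathscr X$ with the line, and let $F$ and $G$ be the distribution function and quantile function of $H$. Since $F$ is continuous, it carries $H$ to $\lambda$, while $G$ carries $\lambda$ to $H$. After a change on an $H$-null set, $F$ takes values in $[0,1)$, and by Lemma 1.1 the $F(X_i)$ form a sample of type (2.1). Moreover $G(F(X_i))=X_i$ a.s., because the left side is a.s. at most the right and has the same law. So the two samples a.s. have the same ties, and $G$ returns the distinct values of the new sample to those of the old. We assume (2.1) in the next three proofs.

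Result (2) is the case $B=\{D(n)=k\}$ of the following theorem.

**Theorem 2.1.** *Let $B$ be an event of positive probability, determined by the ties among $X_1,\dots,X_n$, on which $D(n)\ge k$. Given $B$, the variables $Y_1,\dots,Y_k$ are independent with common distribution $H$.*

**Proof.** Cut $[0,1)$ into $m$ equal half-open intervals. A *shuffle* is one of the $m!$ maps $T$ that permute these intervals by translation. A shuffle preserves $\alpha$, so $(TX_i)$ has the law of $(X_i)$ by Lemma 1.1. It is also one-to-one, so applying it to the sample leaves $B$ unchanged and replaces each $Y_j$ by $TY_j$. Averaging over all shuffles gives, for every continuous $f$ on $[0,1]^k$,

$$E\{f(Y_1,\dots,Y_k)\mid B\}=E\{f_m(Y_1,\dots,Y_k)\mid B\},\tag{2.2}$$

where

$$f_m(y_1,\dots,y_k)=\frac1{m!}\sum_T f(Ty_1,\dots,Ty_k).$$

Fix distinct $y_1,\dots,y_k\in[0,1)$. For large $m$ they lie in different intervals. The shuffles then send them equally often to each ordered choice of $k$ different intervals, keeping their positions within the intervals. Hence $f_m(y_1,\dots,y_k)$ is the average of $f$ over one point from each of $m(m-1)\cdots(m-k+1)$ of the $m^k$ cubes of side $1/m$. The fraction of cubes omitted tends to zero, so this average differs by $o(1)$ from a Riemann sum and converges to $\int f\,d\lambda^k$.

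The $Y_j$ are distinct by definition. Bounded convergence in (2.2) therefore gives $E\{f(Y_1,\dots,Y_k)\mid B\}=\int f\,d\lambda^k$ for every continuous $f$. □

**Corollary 2.2.** *$D(n)$ is distributed as a sum of $n$ independent Bernoulli variables with means $p_i=\theta/(\theta+i-1)$.*

**Proof.** Let $0<z<1$. The observations $X_1,\dots,X_n$ all lie in $[0,z)$ exactly when their distinct values do. Given $D(n)$, this has probability $z^{D(n)}$ by Theorem 2.1. Hence, by (1.2) and (1.1),

$$E\,z^{D(n)}=Q\{X_1<z,\dots,X_n<z\}=E\,P([0,z))^n=\prod_{i=1}^n\frac{\theta z+i-1}{\theta+i-1}.\tag{2.3}$$

The $i$th factor is the Bernoulli generating function $1-p_i+p_iz$. □

Because $D(n)$ is nondecreasing, these marginal laws are enough for result (1).

**Theorem 2.3.** *$D(n)/\log n\to\alpha(\mathscr X)$ almost surely as $n\to\infty$.*

**Proof.** By Corollary 2.2, $D(n)$ has mean $s_n=\sum_{i\le n}p_i=\theta\log n+O(1)$ and variance at most $s_n$. With $n_j=2^{j^2}$,

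$$E\sum_{j\ge1}\Big(\frac{D(n_j)}{s_{n_j}}-1\Big)^2\le\sum_{j\ge1}\frac1{s_{n_j}}<\infty .$$

The terms of the random series thus tend to zero a.s., and so $D(n_j)/\log n_j\to\theta$ a.s. For $n_j\le n\le n_{j+1}$,

$$\frac{D(n_j)}{\log n_{j+1}}\le\frac{D(n)}{\log n}\le\frac{D(n_{j+1})}{\log n_j}.$$

Both bounds tend to $\theta$ a.s., since $\log n_{j+1}/\log n_j\to1$. □

This completes the proof of (1) and (2). Theorem 2.7 and Corollary 2.6 of Korwar and Hollander follow at once.

**Corollary 2.4.** *The sequence $Y_1,Y_2,\dots$ is a.s. infinite, and its terms are independent with common distribution $H$. If $\mathscr X$ is the real line and $H$ has mean $\mu$, then $\sum_{j\le D(n)}Y_j/D(n)\to\mu$ a.s.*

**Proof.** By Theorem 2.3, $D(n)\to\infty$ a.s. Apply Theorem 2.1 with $B=\{D(n)\ge k\}$ and let $n\to\infty$. Since $Q(B)\to1$, the law of $(Y_1,\dots,Y_k)$ is $H^k$. The last assertion is the ordinary strong law for $(Y_j)$, read along the indices $D(n)$. □

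We close with a comparison with earlier work. The shortest earlier route known to us uses the rule of Blackwell and MacQueen (1973), reviewed by Pitman (1996), that $X_{n+1}$ has conditional law $(\alpha+\sum_{i\le n}\delta_{X_i})/(\theta+n)$ given $X_1,\dots,X_n$. That rule already specifies both the chance of a new value and its distribution. A complete proof along those lines must first establish it, from the posterior theorem or from the mixed moments of Dirichlet vectors, and then separate the new values from the times at which they occur. Green (2010, Section 2.4) describes a second route, in which the mixed moments are evaluated on finer and finer partitions and the Ewens sampling formula appears in the limit. Miller (2018) derives the law of the ties by elementary means, starting from the stick-breaking representation.

Each of these routes determines the entire law of the ties. The present proof dispenses with that step, at the cost of the change of variable leading to (2.1). Theorem 2.1 evaluates no Dirichlet integral: its proof applies unchanged to any random sequence in $[0,1)$ whose law is invariant under shuffles. The specific form of the Dirichlet law enters only through the one-dimensional formula (1.1). Nor do we need the independence of the events that the successive observations are new, which is the basic lemma of Korwar and Hollander.

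The individual ideas have precedents. That invariance under measure-preserving maps makes the atoms of a random measure independently located belongs to Kallenberg's theory of symmetric random measures (Kallenberg (1975); (2005), Chapter 1). Theorem 2.1 is a finite-sample form of that principle, proved directly. The identity $E\,P(A)^n=E\,H(A)^{D(n)}$ behind (2.3) is Proposition 10 of Pitman (2018), who also treats the Dirichlet case and its beta law. There $P$ is given from the outset as a series with independent, identically distributed atom locations. The subsequence argument in Theorem 2.3 is the textbook one used for counting records (Durrett (2010), Section 2.3). Our contribution is to apply the shuffle to the sample itself, so that these ideas give (1) and (2) without any representation of $P$, and without knowing that $P$ is discrete.

## REFERENCES

[1] Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

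[2] Durrett, R. (2010). *Probability: Theory and Examples*, 4th ed. Cambridge Univ. Press.

[3] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[4] Green, P. J. (2010). Colouring and breaking sticks: random distributions and heterogeneous clustering. arXiv:1003.3988.

[5] Kallenberg, O. (1975). On symmetrically distributed random measures. *Trans. Amer. Math. Soc.* **202** 105–121.

[6] Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles.* Springer, New York.

[7] Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.* **1** 705–711.

[8] Miller, J. W. (2018). An elementary derivation of the Chinese restaurant process from Sethuraman's stick-breaking process. arXiv:1801.00513.

[9] Parthasarathy, K. R. (1967). *Probability Measures on Metric Spaces.* Academic Press, New York.

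[10] Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, IMS Lecture Notes Monogr. Ser. **30** 245–267.

[11] Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.
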